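\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\tri}{^{\triangle}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{A Sharp Threshold for Differentially Private\\ Gaussian Covariance Estimation}
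\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the leading constant in the sample complexity of estimating the covariance of a $d$-dimensional Gaussian to spectral error $\alpha$ under $(\eps,\delta)$-differential privacy. Narayanan proved that $\tilde\Omega(d^{3/2}/(\alpha\eps))$ samples are necessary when $\alpha$ is below a small constant. We show that the threshold is
\[ n^*=\frac{(\pi d)^{3/2}}{\sqrt3\,\eps\,\artanh\alpha}. \]
For $\eps\le 1$, $\delta=o(\eps/d^{3/2})$ and $\alpha$ bounded away from $1$, every private algorithm with $0.99\,n^*$ samples has worst-case success probability $o(1)$. Conversely, $1.01\,n^*$ samples suffice for success probability $1-o(1)$, provided that $1/\eps$ and $\alpha\sqrt d$ are at least polylogarithmic in $d/\delta$. The factors $0.99$ and $1.01$ can be taken arbitrarily close to $1$.

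The lower bound is a fingerprinting argument with a nonlinear statistic. The algorithm uses multiplicative noise with a nearly uniform log-spectrum, and it reweights the samples according to their correlation with that noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whitening, regression and principal component analysis all begin with an estimate of a covariance matrix, and they need it to be accurate in every direction. The corresponding statistical task is \emph{spectral} covariance estimation. We are given independent samples $X=(X_1,\dots,X_n)$ from $\cN(0,\Sigma)$, where $\Sigma$ is an arbitrary positive definite $d\times d$ matrix. An algorithm $M$ \emph{succeeds with error $\alpha$} if
\begin{equation}\label{eq:success}
(1-\alpha)\Sigma\preccurlyeq M(X)\preccurlyeq(1+\alpha)\Sigma .
\end{equation}
When the samples describe people, we also ask that the output reveal little about any one of them.

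\begin{defn}[\cite{DMNS06}]
A randomized algorithm $M$ on $(\BR^d)^n$ is \emph{$(\eps,\delta)$-differentially private}, or $(\eps,\delta)$-DP, if $\BP(M(X)\in O)\le e^\eps\,\BP(M(X')\in O)+\delta$ for every measurable $O$ and all $X,X'$ that differ by the replacement of one point.
\end{defn}

Without privacy, the task takes $\Theta(d/\alpha^2)$ samples. With privacy, Brown, Hopkins and Smith~\cite{BHS23} showed that
$O\big(\frac d{\alpha^2}+\frac{d^{3/2}\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{d\log(1/\delta)}{\eps}\big)$
samples suffice. Kamath, Mouzakis and Singhal~\cite{KMS22} proved a lower bound of $\Omega(\frac{d^{3/2}}{\alpha\eps})$ for $\alpha=O(1/\sqrt d)$. Narayanan~\cite{Nar23} extended it, with a logarithmic loss, to all $\alpha$ below a small constant, assuming $\delta\le\eps^2/d^2$. Portella and Harvey~\cite{PH24} proved the underlying bound on mean squared Frobenius error with no logarithmic loss, for $\delta\le 1/(3n\ln(en))$.

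These results identify the polynomial rate. They do not give its constant, or say whether the success probability jumps at a particular sample size. The lower bounds also pass through Frobenius error, so they cannot detect the extra cost of being accurate in every direction.

\subsection{This work}

We locate the threshold up to a factor of $1+o(1)$. Throughout,
\[ n^*=n^*(d,\alpha,\eps):=\frac{(\pi d)^{3/2}}{\sqrt3\,\eps\,\artanh\alpha},\qquad \artanh\alpha=\frac12\ln\frac{1+\alpha}{1-\alpha}. \]
Fix any $\eta\in(0,1)$.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:lower-inf}
Let $\alpha\le1-\eta$ and $\eps\le1$. Any $(\eps,\delta)$-DP algorithm with $n\le(1-\eta)n^*$ samples has worst-case success probability $O_\eta(d^{-1/2}+\delta d^{3/2}/\eps)$.
\end{theorem}

Together with the non-private bound, this gives the covariance theorem of~\cite{Nar23} for large $d$ with no logarithmic loss, and for wider ranges of $\alpha$ and $\delta$. It also rules out small success probabilities. Its main feature is that the constant is the right one.

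\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:upper-inf}
Let $\ell=\ln(d/\delta)$, $\eps\le\ell^{-4}$ and $\ell^{20}/\sqrt d\le\alpha\le1-\eta$. If $n\ge(1+\eta)n^*$, then some $(\eps,\delta)$-DP algorithm with $n$ samples succeeds with probability $1-O_\eta(1/d)$ for every $\Sigma\succ0$.
\end{theorem}

Up to logarithmic factors at its lower end, this range of $\alpha$ contains the whole range in which~\cite{Nar23} improved on~\cite{KMS22}.

\paragraph{Implications:} Where both theorems apply and $\delta=o(\eps/d^{3/2})$, the optimal success probability jumps from $o(1)$ to $1-o(1)$ at $(1+o(1))n^*$. For small $\alpha$ the threshold is about $3.215\,d^{3/2}/(\alpha\eps)$. Moreover, $\delta$ does not affect the leading term. For fixed $\alpha$ and $\eps=d^{-0.1}$, for instance, the threshold is the same for $\delta=d^{-2}$ as for $\delta=\exp(-d^{0.02})$.

The algorithm has two limitations. It does not cover constant $\eps$ or $\alpha\lesssim 1/\sqrt d$, where we prove only the lower bound. Also, one of its steps is an exhaustive search, so we make no claim about running time.

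\subsection{Additional related work}

Fingerprinting lower bounds originate in~\cite{BUV14}. Our statistic is a score attack in the sense of~\cite{CWZ23}, and integration by parts is used to analyze such attacks in~\cite{PH24,LT24}. Invariance under triangular matrices is a classical tool for covariance estimation~\cite{JS61}. The quantity that our noise minimizes is Voiculescu's free Fisher information~\cite{Voi93}. A related quantity, the first Dirichlet eigenvalue of a matrix ball, is evaluated up to constant factors in~\cite{GN26}. Non-Gaussian noise was used to control the largest coordinate error in~\cite{DK22}, and two-valued likelihood ratios are known to be optimal for locally private mean estimation~\cite{AFT22}.

Our algorithm tests the distance to a well-behaved dataset, following~\cite{DL09,BGSUZ21}. It then computes stable weights from pairwise comparisons, in the spirit of~\cite{TCKMS22,BHS23}. Their stability is a fractional version of a familiar property of greedy matchings~\cite{KVV90}. Zare Moayedi et al.~\cite{ZYHN26} bound the influence of a sample by clipping its alignment with the output. For pure privacy and bounded $\Sigma$, they obtain $\tilde O(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\eps}+\frac{d^2}\eps)$ samples. Our reweighting serves the same purpose, but it must not lose even a constant factor.

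\subsection{Roadmap}

Section~\ref{sec:overview} outlines both proofs, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower-inf}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper-inf}. Appendix~\ref{sec:app} proves two lemmas stated in Section~\ref{sec:prelim}.

\section{Proof Overview}\label{sec:overview}

Let $R=\artanh\alpha$. After rescaling the output, success means that $e^{-R}\Sigma\preccurlyeq M(X)\preccurlyeq e^R\Sigma$.

\paragraph{The lower bound:} Let $z_i$ be the whitened samples and let $W$ be a matrix computed from $M(X)$ and $\Sigma$. Fingerprinting compares two estimates of $\BE\sum_i\langle W,z_iz_i^\top-I\rangle$. We need both to be sharp.

For a fresh sample $z$ and a high-rank $W$, the score $\langle W,zz^\top-I\rangle$ is nearly Gaussian with standard deviation $\sqrt2\|W\|_F$. Privacy allows its density to be tilted by factors whose ratio is at most $e^\eps$. The best tilt is a step function, and it moves the mean by at most $\eps/\sqrt{2\pi}$ standard deviations. So the sum is at most about $n\eps\,\BE\|W\|_F/\sqrt\pi$.

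For the other estimate, integration by parts turns the sum into a divergence. Earlier work takes $W$ to be linear in the error. We instead apply $\artanh$ to the normalized log-eigenvalues of the error, and add two terms that account for the curvature of the cone of covariances. The divergence is then at least about $\frac{\pi d^{3/2}}{\sqrt3R}\|W\|_F$ at every successful output. We average over $\Sigma$ with an invariant mean, so the prior contributes no error. The two estimates meet at $n=n^*$.

\paragraph{The algorithm:} Both estimates suggest what an optimal algorithm should do. First, the log-spectrum of its noise should be uniform on $[-R,R]$. We obtain such noise by applying a function to a Gaussian matrix $G$ and inverting a Cholesky factor.

Second, each sample should tilt the output density by a step function. If we simply applied the noise to the empirical covariance, sample $j$ would change the log-density by a multiple of a nearly Gaussian score $s_j(G)$, whose tails cost a factor $\sqrt{\log(1/\delta)}$. Suppose that we give it a weight $\omega(s_j)$ that depends on the noise. Then the change becomes approximately $s_j\omega(s_j)-\sigma^2\omega'(s_j)$, where $\sigma^2$ is the variance of $s_j$. By solving Stein's equation, we make this a smoothed version of $\frac\eps2\operatorname{sign}(s_j)$.

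The approximation needs the whitened samples to be nearly orthogonal. We enforce this on arbitrary inputs by cancelling the weights of correlated pairs against each other, an operation that does not amplify changes to the input.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:} Constants $C,c>0$ depend only on $\eta$ and may change from line to line. Let $\cS$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. Let $\cT$ be the group of lower triangular matrices with positive diagonal. For $a\in\cS$, let $a\tri$ be the lower triangular matrix with $a\tri+(a\tri)^\top=a$. We write $g$ for a $\cN(0,1)$ variable, and we set
\[ P=\operatorname{diag}(d-1,d-3,\dots,1-d),\qquad \|P\|_F^2=(d^3-d)/3 . \]

\paragraph{Concentration and normal approximation:} We use the standard properties of the subgaussian and subexponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, and the concentration of Lipschitz functions on Gaussian space and on the sphere~\cite{Ver18}. Let $G$ be a standard Gaussian in $\cS$. The spectral distribution of $G/\sqrt{2d}$ converges to the semicircle law $\mu$, which has density $\frac2\pi\sqrt{1-x^2}$ and satisfies $\mathrm{p.v.}\int\frac{d\mu(x')}{x-x'}=2x$ on $(-1,1)$. Also $\BP(\|G\|_{op}\ge\sqrt{2d}+t)\le2e^{-t^2/2}$. See~\cite{AGZ10,DS01}.

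\begin{lemma}[see \cite{CGS11}]\label{lem:stein}
(a) If $\psi$ is $1$-Lipschitz, then $xh(x)-h'(x)=\psi(x)-\BE\psi(g)$ has a solution with $|h|,|h'|,|h''|\le2$.
(b) If $\xi_j$ are independent and centered with total variance $\sigma^2$, then the Wasserstein distance from $\sum_j\xi_j$ to $\sigma g$ is $O(\sum_j\BE|\xi_j|^3/\sigma^2)$.
\end{lemma}

\paragraph{Gaussian divergence:} For a smooth field $v:\cS\to\cS$, put $\nabla^*v=\langle G,v\rangle-\operatorname{div}v$. Then $\nabla^*(\varphi v)=\varphi\nabla^*v-\langle\nabla\varphi,v\rangle$ for smooth scalar $\varphi$. If $v$ has compact support, then $\BE\langle\nabla\varphi,v\rangle=\BE[\varphi\nabla^*v]$.

For a matrix-valued field $w$ on an open subset of $\cS$, and a field $\cM$ of linear maps on matrices, define
\[ \|w\|_\star=\sup_G\big(\|w(G)\|_F+\|Dw(G)\|_{HS}\big),\qquad \|\cM\|_\star=\sup_{\|E\|_F\le1}\|\cM E\|_\star . \]
Here $HS$ is the Hilbert--Schmidt norm and $E$ is a constant matrix. The product rule gives $\|\cM w\|_\star\le\|\cM\|_\star\|w\|_\star$. If $\|\cM\|_\star\le C$ and $\|\cM^{-1}\|\le C$ pointwise, then $\|\cM^{-1}\|_\star\le C$. Finally, the map $A\mapsto AE$ has Hilbert--Schmidt norm $\sqrt d\,\|E\|_F$. Hence, for a matrix field $A$,
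\begin{equation}\label{eq:mult}
\|A\|_{op}\le b\ \text{ and }\ \|DA\|\le b/\sqrt d\quad\Longrightarrow\quad\text{multiplication by $A$ has $\star$-norm at most $2b$}.
\end{equation}
This applies to multiplication on either side. An unsubscripted norm of a linear map on matrices means its operator norm with respect to $\|\cdot\|_F$.

\begin{lemma}\label{lem:tail}
Every smooth $v:\cS\to\cS$ satisfies $\|\nabla^*v\|_{\psi_1}\le C\|v\|_\star$.
\end{lemma}

\paragraph{Identities for eigenvalues:} For distinct reals $x_1,x_2,x_3$, summing over cyclic shifts gives
\begin{equation}\label{eq:three}
\sum_{\rm cyc}\frac1{(x_1-x_2)(x_1-x_3)}=0,\qquad\sum_{\rm cyc}\coth(x_1-x_2)\coth(x_1-x_3)=1 .
\end{equation}
The second identity is the addition formula for $\coth$. The next lemma is the source of the factor $\pi^2/12$ in both of our bounds.

\begin{lemma}\label{lem:free}
(a) Let $q(x,x')=\frac{\artanh x-\artanh x'}{x-x'}$, extended continuously to the diagonal. For all $y_1,\dots,y_d\in(-1,1)$,
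\[ \frac1{d^2}\sum_{a,b}q(y_a,y_b)\ge\frac1d\sum_a\artanh^2y_a+\frac{\pi^2}{12}. \]
(b) Let $\nu$ be a bounded, compactly supported probability density, let $R>0$, and let $\mathsf H_R\nu(x)=\mathrm{p.v.}\int\frac R2\coth\frac{R(x-x')}2\,\nu(x')\,dx'$. Then
$\int(\mathsf H_R\nu)^2\nu=\frac{\pi^2}3\int\nu^3+\frac{R^2}{12}$.
\end{lemma}

Lemmas~\ref{lem:tail} and~\ref{lem:free} are proved in Appendix~\ref{sec:app}.

\section{Lower Bound for Private Covariance Estimation}\label{sec:lower}

\subsection{Setup and assumptions}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $0<\alpha\le1-\eta$, $0<\eps\le1$ and $n\le(1-\eta)n^*$, and let $M$ be $(\eps,\delta)$-DP on $n$ samples. If \eqref{eq:success} holds with probability at least $p$ for every $\Sigma\succ0$, then
\[ p\le C\left(\frac1{\sqrt d}+\frac{\delta d^{3/2}}\eps\right). \]
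\end{theorem}

Let $R=\artanh\alpha\le C$. Replace any output that is not positive definite by $I$, and divide the output by $\sqrt{1-\alpha^2}$. Write $\Sigma=LL^\top$ with $L\in\cT$, and $X_i=Lz_i$ with $z_i\sim\cN(0,I)$. Let
\[ B=L^{-1}M(X)L^{-\top},\quad\text{with eigenvalues }e^{2x_1},\dots,e^{2x_d}. \]
On success, $|x_a|\le R/2$ for all $a$.

\paragraph{The prior:} The group $\cT$ is solvable, hence amenable. So there is a positive linear functional $\mathfrak m$ on the bounded functions on $\cT$ that is invariant under right translations and has $\mathfrak m(1)=1$~\cite{Gre69}. We write $\BE_L$ for the expectation over $z$ and $M$ at a fixed $L$, and $\bE[\,\cdot\,]=\mathfrak m(L\mapsto\BE_L[\,\cdot\,])$.

\paragraph{Fingerprinting statistics:} Set
\[ r=\Big(1+\frac\eta2\Big)\frac R2,\qquad\Lambda=\frac{\pi d^{3/2}}{\sqrt{12}\,r},\qquad\kappa(x)=\coth x-\frac1x . \]
The function $\kappa$ is smooth, odd and increasing, with $|\kappa|\le1$. When all $|x_a|<r$, let $V(B)$ be the matrix with the eigenvectors of $B$ and the eigenvalues
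\[ v_a=\gamma_a+\sum_b\kappa(x_a-x_b),\qquad\gamma_a=\frac dr\artanh\frac{x_a}r . \]
It is smooth in $B$, because the second term is a partial trace of $\kappa(\frac12\ln B\otimes I-I\otimes\frac12\ln B)$. Let $\chi(B)=\prod_a\chi_1(2x_a/R)$, where $\chi_1:\BR\to[0,1]$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $[-1-\frac\eta4,1+\frac\eta4]$. Then $\bE\chi\ge p$. Our statistics are
\[ Z_i=\langle W,z_iz_i^\top-I\rangle,\qquad W=\chi(B)\,(V(B)+P). \]
On the support of $\chi$ we have $\|V+P\|_{op}\le Cd/R\le C\Lambda/\sqrt d$.

\subsection{Upper bound on the statistics}

\begin{lemma}\label{lem:privacy}
Let $W\in\cS$ be any $(\eps,\delta)$-DP function of $z_1,\dots,z_n$, with $\eps\le1$ and $\|W\|_{op}\le w$. Then for every $i$,
\[ \BE\langle W,z_iz_i^\top-I\rangle\le\frac\eps{\sqrt\pi}\,\BE\|W\|_F+C(\eps+\delta d^2)\,w . \]
\end{lemma}

\begin{proof}
First fix a value of $W$. Let $A(z)=\langle W,zz^\top-I\rangle$ and $\sigma=\sqrt2\|W\|_F$, and let $z'$ be a fresh sample. Diagonalizing $W$ and applying Lemma~\ref{lem:stein}(b), we see that $A(z')$ is within Wasserstein distance $C'w$ of $\sigma g$ for a constant $C'$. Define
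\[ t_0=\frac{\eps\sigma}{\sqrt{2\pi}},\qquad t=t_0+C'\eps w,\qquad m_+=\BE_{z'}(A(z')-t)_+,\qquad m_-=\BE_{z'}(t-A(z'))_+ . \]
We claim that $e^\eps m_+\le m_-$. Since $m_--m_+=t$, this is equivalent to $\tanh(\eps/2)\,\BE_{z'}|A(z')-t|\le t$. We have $\BE|g-x|\le\sqrt{2/\pi}\,(1+x^2/2)$ for all $x$. We also have $x\coth x\ge1+\frac{x^2}3-\frac{x^4}{45}\ge1+\frac{x^2}\pi$ for $0<x\le\frac12$. These give $\tanh(\eps/2)\,\BE|\sigma g-t_0|\le t_0$. Therefore
\[ \tanh(\eps/2)\,\BE_{z'}|A(z')-t|\le t_0+\tfrac\eps2(C'w+C'\eps w)\le t, \]
which proves the claim.

Now consider the nonnegative test function
\[ \Phi(W,z,z')=(A(z)-t)_+\,(t-A(z'))_+/m_- . \]
We have $m_-\ge t$. Comparing second and fourth moments also gives $m_-\ge\frac12\BE_{z'}|A(z')|\ge c\|W\|_F$. Thus $\Phi\le|A(z)|+C\|zz^\top-I\|_F\,|A(z')|$. Since $|A(z)|\le w(\|z\|^2+d)$, it follows that $\BE\sup_W\Phi(W,z_i,z')\le Cd^2w$.

Let $W$ be random again. Apply privacy to the replacement of $z_i$ by $z'$, and then exchange the names of these two samples. This gives
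\[ \BE\,\Phi(W,z_i,z')\le e^\eps\,\BE\,\Phi(W,z',z_i)+C\delta d^2w . \]
Integrating out $z'$, which is independent of $(W,z_i)$, we get
\[ \BE(A(z_i)-t)_+\le\BE\Big[\frac{e^\eps m_+}{m_-}(t-A(z_i))_+\Big]+C\delta d^2w . \]
By the claim, $\BE[A(z_i)-t]\le C\delta d^2w$, which is the lemma.
\end{proof}

\subsection{Lower bound on the statistics}

For a function $\Phi$ of $B$ and a $d\times d$ matrix $A$, let $\partial_A\Phi=D\Phi(B)[AB+BA^\top]$. With $E_{ab}$ denoting the matrix units, define
\[ \cD W=\sum_a\partial_{E_{aa}}W_{aa}+2\sum_{a>b}\partial_{E_{ab}}W_{ab}. \]

\begin{lemma}\label{lem:parts}
We have $\bE\sum_iZ_i=\bE\,\cD W$.
\end{lemma}

\begin{proof}
Let $\Phi$ be smooth with compact support in the positive definite cone, and let $A$ be lower triangular. Let $\phi_t$ be the density of $e^{tA}z_i$. Then
\[ \BE_{Le^{tA}}\Phi(B)=\BE_L\Big[\Phi\big(e^{-tA}Be^{-tA^\top}\big)\prod_i\frac{\phi_t(z_i)}{\phi_0(z_i)}\Big]. \]
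For $|t|\le1$, the first two derivatives of the right side in $t$ are bounded uniformly in $L$. The value of $\mathfrak m$ on the left side does not depend on $t$. So $\mathfrak m$ vanishes on the derivative at $t=0$, which means that
\[ \bE\Big[\Phi(B)\sum_i\langle A,z_iz_i^\top-I\rangle\Big]=\bE\,\partial_A\Phi . \]
Take $\Phi=W_{ab}$ and $A=E_{ab}$, and sum over $a\ge b$ with weight $2$ off the diagonal.
\end{proof}

\begin{lemma}\label{lem:pointwise}
If all $|x_a|<r$, then $2\,\cD V\ge\|V+P\|_F^2+\Lambda^2$.
\end{lemma}

\begin{proof}
By continuity we may assume that the $x_a$ are distinct. Split
\[ \cD V=\sum_{a,b}\partial_{E_{ab}}V_{ab}+\sum_{a>b}\partial_{E_{ab}-E_{ba}}V_{ab}. \]
The map $V$ commutes with orthogonal conjugation, so $\partial_AV=AV-VA$ for skew-symmetric $A$. The second sum is therefore $\sum_{a>b}(V_{bb}-V_{aa})=\langle V,P\rangle$.

The first sum is the trace of the linear map $A\mapsto\partial_AV$, so we may compute it in an eigenbasis of $B$. There $\partial_{E_{aa}}V_{aa}=\partial v_a/\partial x_a$, and $\partial_{E_{ab}}V_{ab}=e^{2x_b}\frac{v_a-v_b}{e^{2x_a}-e^{2x_b}}$ for $a\ne b$. Define vectors $\mathbf c,\mathbf e$ by $\mathbf c_a=\sum_{b\ne a}\coth(x_a-x_b)$ and $\mathbf e_a=\sum_{b\ne a}(x_a-x_b)^{-1}$. We obtain
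\[ \cD V=\sum_a\frac{\partial v_a}{\partial x_a}+\langle v,\mathbf c\rangle+\langle V,P\rangle . \]

Let $S=\sum_{a\ne b}\kappa'(x_a-x_b)\ge0$ and $\gamma_a'=\partial\gamma_a/\partial x_a\ge0$. Since $\kappa'(x)=x^{-2}-\sinh^{-2}x$, the identities \eqref{eq:three} give
\[ \|\mathbf c\|^2-\|\mathbf e\|^2=d(d-1)+2\tbinom d3-S=\|P\|_F^2-S . \]
Using $v-\mathbf c=\gamma-\mathbf e$, we find
\begin{align*}
2\,\cD V-\|V+P\|_F^2&=2\sum_a\gamma_a'+2S+\|\mathbf c\|^2-\|\gamma-\mathbf e\|^2-\|P\|_F^2\\
&\ge\sum_a\gamma'_a+2\langle\gamma,\mathbf e\rangle-\|\gamma\|^2
=\frac d{r^2}\sum_{a,b}q\Big(\frac{x_a}r,\frac{x_b}r\Big)-\frac{d^2}{r^2}\sum_a\artanh^2\frac{x_a}r .
\end{align*}
By Lemma~\ref{lem:free}(a), this is at least $\pi^2d^3/(12r^2)=\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\chi'$ be the matrix with the eigenvectors of $B$ and the eigenvalues $\partial\chi/\partial x_a$. Then $\partial_A\chi=\langle A,\chi'\rangle$ and $\|\chi'\|_F\le C\sqrt d/R\le C\Lambda/d$. Thus $\cD W=\chi\,\cD V+\langle V+P,\chi'\rangle$, and Lemmas~\ref{lem:parts} and~\ref{lem:pointwise} give
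\[ \bE\sum_iZ_i\ge\tfrac12\,\bE\big[\chi\,(\|V+P\|_F^2+\Lambda^2)\big]-C\Lambda^2/d . \]
The assumption $n\le(1-\eta)n^*$ implies $n\eps/\sqrt\pi\le(1-\frac\eta2)\Lambda$. For each fixed $L$, the matrix $W$ is an $(\eps,\delta)$-DP function of the $z_i$. So Lemma~\ref{lem:privacy}, with $w=C\Lambda/\sqrt d$, gives
\[ \bE\sum_iZ_i\le(1-\tfrac\eta2)\Lambda\,\bE\big[\chi\|V+P\|_F\big]+C\Lambda^2\big(d^{-1/2}+\delta d^{3/2}/\eps\big). \]
Finally, $(1-\frac\eta2)\Lambda\|V+P\|_F\le\frac12\|V+P\|_F^2+\frac12(1-\frac\eta2)\Lambda^2$. Comparing the two displays yields $\frac\eta4\,\bE\chi\le C(d^{-1/2}+\delta d^{3/2}/\eps)$, and $p\le\bE\chi$.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

\subsection{Setup and assumptions}

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $d\ge C$, $0<\delta<1$ and $\ell=\ln(d/\delta)$. Suppose that $0<\eps\le\ell^{-4}$, $\ell^{20}/\sqrt d\le\alpha\le1-\eta$ and $n\ge(1+\eta)n^*$. Then there is an $(\eps,\delta)$-DP algorithm on $n$ samples for which \eqref{eq:success} holds with probability at least $1-C/d$ for every $\Sigma\succ0$.
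\end{theorem}

We may assume that $\eta\le1/10$. It is enough to take $\eps=\ell^{-4}$ and to build a $((1+3\eta)\eps,\delta)$-DP algorithm with at most $(1+O(\eta))n^*$ samples, where the implied constant is absolute. Indeed, running an $(\eps_0,\delta)$-DP algorithm on a random $n_0$-subset of $n$ points is $(\frac{n_0}n(e^{\eps_0}-1),\delta)$-DP~\cite{BBG18}. Since $n^*$ is proportional to $1/\eps$ and $\ell^{-4}=o(1)$, this handles every $\eps\le\ell^{-4}$, after we rescale $\eta$.

From now on $d$ is large, and $o(1)$ refers to $d\to\infty$, uniformly in $\alpha$ and $\delta$. Set
\[ \eps=\ell^{-4},\qquad\zeta=\ell^{-2},\qquad K=\ell^2,\qquad\xi=\frac{\ell^7}{\sqrt d},\qquad R=\frac{\artanh\alpha}{1+\eta},\qquad\rho=\frac R{\sqrt{2d}} . \]
Note that $\eps K=\zeta$, $R\le C$ and $\ell^{20}\le\sqrt d$.

\subsection{The noise}

Fix $f\in C_c^\infty(\BR)$ with $f(\pm1)=\pm1$, with $f'>0$ on $[-4,4]$, and with $f'(x)\ge\frac2{1+\eta}\cdot\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. Such an $f$ exists because the last expression has integral less than $2$. The image of $\mu$ under $f$ has a density $\nu\le\frac{1+\eta}2$ on $[-1,1]$, so
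\begin{equation}\label{eq:nu}
\tfrac14\le\textstyle\int\nu^3\le\tfrac14(1+\eta)^2 .
\end{equation}
Let $G$ be a standard Gaussian in $\cS$, and define
\[ y=G/\sqrt{2d},\qquad F=\exp(-Rf(y))=TT^\top\ \ (T\in\cT),\qquad N=T^{-1}. \]
The noise is the matrix $N$. Differentiating $F=TT^\top$ gives
\begin{equation}\label{eq:DN}
DN[E]=\rho\,(\cF E)\tri N,\qquad\text{where}\quad\cF E=-\rho^{-1}N\,DF[E]\,N^\top .
\end{equation}
Call a field $\cM$ of linear maps \emph{slow} if $\|\cM\|_\star\le C$ and its derivative in every direction $E$ has norm at most $C\|E\|_F/\sqrt d$.

\begin{lemma}\label{lem:noise}
There are a smooth map $\Gamma:\cS\to\cS$ and a compactly supported field $\cJ$ of linear maps on $\cS$ with the following properties.
\begin{enumerate}
\item[(a)] $\cF$, $\cJ$ and $D\Gamma$ are slow, and $\|\Gamma\|_{op}\le C\sqrt d$.
\item[(b)] On $\{\|y\|_{op}<2\}$, we have $\cJ=\cF^{-1}$ and $\nabla^*(\cJ a)=\langle\Gamma,a\rangle$ for all $a\in\cS$. Everywhere, both sides of this equation are at most $Cd\|a\|_F$ in absolute value.
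\item[(c)] $\|\BE\Gamma\|_F\le e^{-cd}$ and $\frac2{d^2}\BE\|\Gamma\|_F^2=\frac{\pi^2}3\int\nu^3+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f_R=(e^{-Rf}-1)/R$ is compactly supported. Its derivatives are bounded uniformly in $R$, and $f_R'\le-c$ on $[-3,3]$. We have $\rho^{-1}DF=\sqrt{2d}\,D(f_R(y))$, a self-adjoint map whose eigenvalues are divided differences of $f_R$. So on $\Omega_0=\{\|y\|_{op}<3\}$ the map $G\mapsto F$ is a diffeomorphism onto its image, and $\|\cF^{-1}\|\le C$. Let $\chi_0$ be a smooth cutoff with compact support in $\Omega_0$ that equals $1$ for $\|y\|_{op}\le2$ and has gradient at most $C/\sqrt d$. Set $\cJ=\chi_0\cF^{-1}$.

\emph{Definition of $\Gamma$, and (b).} We work on $\Omega_0$, and let $y_i$ be the eigenvalues of $y$. Up to constants, the Gaussian measure has eigenvalue density $e^{-d\sum y_i^2}\prod_{i<j}|y_i-y_j|$. In the same coordinates, the measure $\det(F)^{-(d+1)/2}dF$ has eigenvalue density $\prod_if'(y_i)\prod_{i<j}|\sinh\frac R2(f(y_i)-f(y_j))|$. So the density $p$ of the first measure with respect to the second satisfies
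\[ \ln p=\text{const}-d\sum_iy_i^2-\sum_{i\le j}\Xi(y_i,y_j),\qquad\Xi(x,x')=\ln\frac{\sinh\frac R2(f(x)-f(x'))}{\frac R2(x-x')} . \]
Let $\mathsf k\in C_c^\infty(\BR^2)$, with derivatives bounded uniformly in $R$ and $d$, be given on $[-3,3]^2$ by
\[ \mathsf k(x,x')=\frac1{f'(x)}\Big(x+\frac12\partial_1\Xi(x,x')+\frac1{2d}\partial_1\Xi(x,x)\Big). \]
Let $A$ be the matrix with the eigenvectors of $y$ and the eigenvalues $\frac1d\sum_j\mathsf k(y_i,y_j)$. On all of $\cS$, define
\[ \Gamma=\sqrt{2d}\,NAT+\tfrac\rho2P . \]
This is symmetric, since $NAT=T^\top F^{-1}AT$. On $\Omega_0$, the chain rule gives $\rho\nabla_F\ln p=\sqrt{2d}\,F^{-1}A$.

The field $\cF^{-1}a$ moves $F$ with velocity $-\rho TaT^\top$, and it moves $T$ with velocity $-\rho Ta\tri$. So it changes $\ln p$ at rate $-\sqrt{2d}\,\langle NAT,a\rangle$. In the coordinate $T$, the reference measure is a multiple of $\prod_iT_{ii}^{-i}\,dT$. Relative to this measure, $T\mapsto Ta\tri$ has divergence $\sum_i(d+1-2i)a_{ii}/2=\langle P,a\rangle/2$. The operator $-\nabla^*$ is the divergence relative to the Gaussian measure, which does not depend on coordinates. Hence $\nabla^*(\cF^{-1}a)=\langle\Gamma,a\rangle$ on $\Omega_0$. The bound in (b) follows from the product rule and $\|\Gamma\|_{op}\le C\sqrt d$.

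\emph{Proof of (a).} Slow fields are closed under sums, products and bounded inverses. By \eqref{eq:mult}, they include multiplication by any real or complex matrix field $A'$ with $\|A'\|_{op}+\sqrt d\,\|DA'\|\le C$. Call $A'$ \emph{tame} if $\|A'\|_{op}\le C$ and $\sqrt d\,DA'$ is slow. Tame fields are then closed under products and under $A'\mapsto\frac1d\Tr(A')I$. Duhamel's formula reads
\[ D(e^{\mathrm ity})[E]=\frac{\mathrm it}{\sqrt{2d}}\int_0^1e^{\mathrm isty}Ee^{\mathrm i(1-s)ty}\,ds . \]
It shows first that \eqref{eq:mult} applies to $e^{\mathrm ity}$, and then that $e^{\mathrm ity}$ is tame, with constants polynomial in $|t|$. By Fourier inversion, $f_R(y)$ and $A$ are tame. In the same way, \eqref{eq:DN} shows first that \eqref{eq:mult} applies to $N$ and $T$, then that $\cF$ is slow, and then that $N$ and $T$ are tame. So $\cJ$ is slow and $\Gamma/\sqrt d$ is tame.

\emph{Proof of (c).} We have $\BE\nabla^*(\cJ a)=0$ and $\BP(\|y\|_{op}\ge2)\le2e^{-d}$, so (b) bounds $\BE\Gamma$. The symmetric matrix $NAT$ is similar to $A$. Expanding $\|\Gamma-\frac\rho2P\|_F^2=2d\|A\|_F^2$ therefore gives
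\[ \tfrac2{d^2}\BE\|\Gamma\|_F^2=\tfrac4d\BE\|A\|_F^2-\tfrac{R^2}{12}+o(1). \]
For $|x|<1$, the formula for $\mathrm{p.v.}\int\frac{d\mu(x')}{x-x'}$ gives $\int\mathsf k(x,x')\,d\mu(x')=\frac12\mathsf H_R\nu(f(x))+O(1/d)$. By the semicircle law, $\frac4d\BE\|A\|_F^2=\int(\mathsf H_R\nu)^2\nu+o(1)$. Now apply Lemma~\ref{lem:free}(b).
\end{proof}

\paragraph{Scores:} For $u\in\BR^d$ with $\|u\|\le2$, let
\[ a_u=uu^\top-I/d,\qquad s_u=\langle\Gamma,a_u\rangle,\qquad\beta_u=\langle\nabla s_u,\cJ a_u\rangle=\langle a_u,D\Gamma\,\cJ a_u\rangle . \]
Lemma~\ref{lem:noise} and Gaussian concentration give, for all $a\in\cS$,
\begin{equation}\label{eq:scores}
|s_u|\le C\sqrt d,\qquad\|\langle\Gamma,a\rangle\|_{\psi_2}\le C\|a\|_F,\qquad\|\beta_u-\BE\beta_u\|_{\psi_2}\le C/\sqrt d .
\end{equation}
If $|\varphi(0)|$ and $|\varphi'|$ are at most $C$, then integration by parts against $\cJ a_u$ gives
\begin{equation}\label{eq:steinid}
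\BE[s_u\varphi(s_u)]=\BE[\beta_u\varphi'(s_u)]+O(e^{-cd}).
\end{equation}
Let $\sigma^2$ be the average of $\BE\beta_u$ over unit vectors $u$. The average of $s_u^2$ is $\frac2{d(d+2)}(\|\Gamma\|_F^2-\frac1d(\Tr\Gamma)^2)$, and $\BE(\Tr\Gamma)^2\le Cd$ by \eqref{eq:scores}. Taking $\varphi(s)=s$ in \eqref{eq:steinid} and using Lemma~\ref{lem:noise}(c) and \eqref{eq:nu}, we get
\begin{equation}\label{eq:sigma}
1/2\le\sigma\le(1+2\eta)\,\pi/\sqrt{12}.
\end{equation}

\paragraph{The reweighting function:} Fix a smooth, odd, Lipschitz $\psi:\BR\to[-1,1]$ with $\BE[g\psi(g)]\ge(1-\eta)\sqrt{2/\pi}$. Let $h(x)=e^{x^2/2}\int_x^\infty\psi(t)e^{-t^2/2}dt$. This is the solution in Lemma~\ref{lem:stein}(a), and $\BE h(g)=\BE[g\psi(g)]$ by integration by parts. Put $\omega(s)=\frac\eps{2\sigma}h(s/\sigma)$. Then
\begin{equation}\label{eq:omega}
s\,\omega(s)-\sigma^2\omega'(s)=\tfrac\eps2\psi(s/\sigma),\qquad|\omega|,|\omega'|,|\omega''|\le C\eps .
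\end{equation}
Let $\lambda$ be the average of $\BE\omega(s_u)$ over unit vectors, and define
\[ \cU=\{u:\ \|u\|=1,\ \ |\BE\beta_u-\sigma^2|\le\xi,\ \ |\BE\omega(s_u)-\lambda|\le\eps\xi\}. \]
By Lemma~\ref{lem:noise}(a) and \eqref{eq:scores}, both $\BE\beta_u$ and $\BE\omega(s_u)/\eps$ are $C$-Lipschitz on $\{\|u\|\le2\}$. So $\cU$ contains all but an $e^{-\ell^2}$ fraction of the sphere.

For $u\in\cU$ we have $\BE|\beta_u-\sigma^2|=o(1)$. As in~\cite{NP09}, applying \eqref{eq:steinid} to the solutions in Lemma~\ref{lem:stein}(a) shows that $s_u$ is within Wasserstein distance $o(1)$ of $\sigma g$. Hence $\lambda=\BE\omega(\sigma g)+o(\eps)\ge(1-2\eta)\eps/(\sigma\sqrt{2\pi})$. We choose the sample size
\[ n=\Big\lceil\frac d{\rho\lambda}\Big\rceil\le(1+O(\eta))\,\frac{2\sqrt\pi\,\sigma\,d^{3/2}}{\eps R}\le(1+O(\eta))\,n^*, \]
where the last step is \eqref{eq:sigma}. Since $c\eps\le\lambda\le C\eps$ and $R\ge c\ell^{20}/\sqrt d$, we have
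\begin{equation}\label{eq:sizes}
d/n\le C\eps/\sqrt d,\qquad n\le d^2,\qquad Kn\eps^2\xi^2\le C\zeta^4d,\qquad\sqrt{d/n}=o(R).
\end{equation}

\subsection{Privacy for regular weights}

Consider finitely many points $X_j\in\BR^d$ with weights $\theta_j\in[0,1]$, and let $m=\sum_j\theta_j$. Given a \emph{frame} $L\in\cT$, we write $u_j=L^{-1}X_j/\sqrt d$, and we abbreviate $a_{u_j},s_{u_j},\beta_{u_j}$ to $a_j,s_j,\beta_j$. The frame of $\theta$ is the matrix $L_\theta\in\cT$ with $L_\theta L_\theta^\top=\frac1m\sum_j\theta_jX_jX_j^\top$. In this frame $\sum_j\theta_ja_j=0$.

\begin{defn}
The weights $\theta$ are \emph{regular} if $|m-n|\le\zeta n$, the frame $L_\theta$ exists, and in this frame
\[ \dist(u_j,\cU)\le3\xi\ \text{ for all }j,\qquad\sum_j\theta_j\langle a_j,E\rangle^2\le C_0K\|E\|_F^2\ \text{ for all }E\in\cS . \]
Here $C_0\ge1$ is the constant supplied by the proof of Lemma~\ref{lem:filter}.
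\end{defn}

For regular $\theta$ we work in the frame $L_\theta$ and define
\begin{equation}\label{eq:Y}
H_\theta=\sum_j\theta_j\,\omega(s_j)\,a_j,\qquad Y_\theta=L_\theta\,(I+\rho H_\theta\tri)\,N .
\end{equation}
The estimate will be a multiple of $Y_\theta Y_\theta^\top$. The analysis also uses
\[ \cA E=\sum_j\theta_j\omega'(s_j)\langle a_j,E\rangle a_j,\qquad b=\frac1m\sum_j\theta_j\omega'(s_j)a_j,\qquad\bar\omega=\frac1m\sum_j\theta_j\omega(s_j). \]

\begin{lemma}\label{lem:H}
For regular $\theta$, we have $\|\cA\|_\star+\|DH_\theta\|_\star\le C\zeta$ and $\|b\|_\star\le C\eps\zeta/\sqrt d$. Also $\BP(\|H_\theta\tri\|_{op}>C_1\zeta\sqrt d)\le e^{-d}$ for a constant $C_1$.
\end{lemma}

\begin{proof}
For any reals $t_j$, regularity gives
\begin{equation}\label{eq:bessel}
\Big\|\sum_j\theta_jt_ja_j\Big\|_F^2+\Big\|\sum_j\theta_jt_j\,a_j\otimes a_j\Big\|_{HS}^2\le CK\sum_j\theta_jt_j^2 .
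\end{equation}
The first term is bounded by duality. The second equals $\sum_{i,j}\theta_i\theta_jt_it_j\langle a_i,a_j\rangle^2$, which is at most $\sum_i\theta_it_i^2\sum_j\theta_j\langle a_i,a_j\rangle^2$.

Now $D(\cA E)=\big(\sum_j\theta_j\omega''(s_j)\langle a_j,E\rangle\,a_j\otimes a_j\big)D\Gamma$. So \eqref{eq:bessel} and regularity give $\|\cA\|_\star\le C\eps K=C\zeta$. The same bound holds for $DH_\theta=\cA\,D\Gamma$. Likewise $\|b\|_\star\le C\eps\sqrt{K/m}\le C\eps\zeta/\sqrt d$.

Since $\sum_j\theta_ja_j=0$, we have $\BE H_\theta=\sum_j\theta_j(\BE\omega(s_j)-\lambda)a_j$. Therefore $\|\BE H_\theta\|_F^2\le CKn\eps^2\xi^2\le\zeta^2d$. For unit vectors $e,e'$, the variable $e^\top H_\theta\tri e'$ is $C\zeta$-Lipschitz in $G$. Gaussian concentration and a union bound over two $\frac14$-nets of size $9^d$ finish the proof.
\end{proof}

\begin{proposition}\label{prop:close}
Let $\theta,\theta'$ be weights on the same points, with $\|\theta-\theta'\|_1\le2+2\eta$. Suppose that all weights on the segment between them are regular. Then for every Borel set $O$,
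\[ \BP(Y_{\theta'}\in O)\le e^{(1+2\eta)\eps}\,\BP(Y_\theta\in O)+\delta/2 . \]
\end{proposition}

\begin{proof}
We show that changing one weight has the same effect as moving $G$ along a field of small divergence. Fix a point of the segment and an index $i$. Drop the subscripts on $L,H,Y$, and let a dot denote $\partial/\partial\theta_i$.

\emph{Step 1: the derivative of $H$.} We have $\dot L=LQ$ with $Q=\frac dma_i\tri$, and $\|Q\|_F\le C\eps/\sqrt d$ by \eqref{eq:sizes}. Hence $\dot a_j=-Qa_j-a_jQ^\top-a_i/m$, which gives
\begin{equation}\label{eq:Hdot}
\dot H=(\omega(s_i)-\bar\omega)a_i-QH-HQ^\top-\cA(Q^\top\Gamma+\Gamma Q)-s_ib .
\end{equation}
By \eqref{eq:mult}, multiplication by $\Gamma$ has $\star$-norm at most $C\sqrt d$. So by Lemma~\ref{lem:H} and \eqref{eq:scores}, the last two terms of \eqref{eq:Hdot} have $\star$-norm at most $C\eps\zeta$. Since $\sum_j\theta_ju_ju_j^\top=\frac mdI$, we always have $\|H\|_{op}\le C\eps m/d$. It follows that $\|\dot H\|_F\le C\eps$ everywhere.

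\emph{Step 2: a cutoff.} Using the endpoint $\theta$, define
\[ \Omega=\{G:\ \|y\|_{op}<2,\ \ \|H_\theta\tri\|_{op}<2C_1\zeta\sqrt d\}. \]
Both $\|y\|_{op}$ and $\|H_\theta\tri\|_{op}/(\zeta\sqrt d)$ are $C/\sqrt d$-Lipschitz. So there is a smooth $\chi:\cS\to[0,1]$, with compact support in $\Omega$ and gradient at most $C/\sqrt d$, that equals $1$ when $\|y\|_{op}\le\frac32$ and $\|H_\theta\tri\|_{op}\le C_1\zeta\sqrt d$. Then $\BP(\chi\ne1)\le e^{-cd}$.

By Step 1, $\|H\tri\|_{op}\le C\zeta\sqrt d$ on $\Omega$ at every point of the segment. So by \eqref{eq:mult}, multiplication by $H\tri$ or by $H$ has $\star$-norm at most $C\zeta\sqrt d$ on $\Omega$.

\emph{Step 3: the field.} We solve $DY[v]=\dot Y$ on $\Omega$. Multiply by $\rho^{-1}L^{-1}$ on the left and by $N^{-1}$ on the right. By \eqref{eq:DN} and \eqref{eq:Y}, the equation becomes
\[ (I+\rho H\tri)(\cF v)\tri+(DH[v])\tri=\rho^{-1}Q+QH\tri+\dot H\tri . \]
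Both sides are lower triangular, so adding their transposes gives an equivalent equation. By Lemma~\ref{lem:H} and Steps 1 and 2, it has the form
\[ (\cF+\cR)v=(\omega(s_i)+\tau)a_i+w,\qquad\tau=\frac d{\rho m}-\bar\omega, \]
where $\|\cR\|_\star\le C\zeta$ and $\|w\|_\star\le C\eps\zeta$ on $\Omega$. In particular $\cF+\cR$ has a bounded inverse there. The solution is $v=v_0+v_1$, where
\[ v_0=(\omega(s_i)+\tau)\,\cJ a_i,\qquad v_1=(\cF+\cR)^{-1}(w-\cR v_0). \]
We have $|\tau|\le C\eps$ and $\nabla\tau=-(D\Gamma)^\top b$. Thus $\|v_0\|_\star\le C\eps$, and $\|v_1\|_\star\le C\eps\zeta$ on $\Omega$.

\emph{Step 4: its divergence.} By Lemma~\ref{lem:noise}(b) and \eqref{eq:omega},
\[ \nabla^*(\chi v)=\tfrac\eps2\chi\,\psi(s_i/\sigma)+\chi\big[(\sigma^2-\beta_i)\omega'(s_i)+\tau s_i-\langle\nabla\tau,\cJ a_i\rangle\big]-\langle\nabla\chi,v_0\rangle+\nabla^*(\chi v_1). \]
We claim that every term after the first has $\psi_1$-norm at most $C\eps\zeta$. Regularity and \eqref{eq:scores} give $\|\sigma^2-\beta_i\|_{\psi_2}\le C\xi\le C\zeta$. Both $d/(\rho m)$ and $\BE\bar\omega$ are within $C\eps\zeta$ of $\lambda$, and $\|\nabla\tau\|_F\le C\eps\zeta$. Hence $\|\tau s_i\|_{\psi_1}\le\|\tau\|_{\psi_2}\|s_i\|_{\psi_2}\le C\eps\zeta$. The two inner products are at most $C\eps\zeta$ pointwise. Lemma~\ref{lem:tail} handles the last term, which proves the claim.

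\emph{Step 5: integration.} Let $\theta_t=(1-t)\theta+t\theta'$. For smooth $\varphi$ with values in $[0,1]$, let $\Pi(t)=\BE[\chi\,\varphi(Y_{\theta_t})]$. Write $v^{(i)}$ for the field of Step 3 at $\theta_t$. Integration by parts gives
\[ \Pi'(t)=\sum_i(\theta_i'-\theta_i)\,\BE\big[\varphi(Y_{\theta_t})\,\nabla^*(\chi v^{(i)})\big]\le(1+\eta)\eps\,\Pi(t)+\BE\big[\varphi(Y_{\theta_t})\,e_t\big], \]
where $\|e_t\|_{\psi_1}\le C\eps\zeta$. The last expectation is at most
\[ \eta\eps\,(\Pi(t)+e^{-cd})+\BE(e_t-\eta\eps)_+\le\eta\eps\,\Pi(t)+e^{-c\ell^2}. \]
By Gr\"onwall's inequality, $\Pi(1)\le e^{(1+2\eta)\eps}\,\Pi(0)+Ce^{-c\ell^2}$. Removing $\chi$ costs a further $e^{-cd}$. Since $\delta\ge e^{-\ell}$, these errors total at most $\delta/2$. Finally, approximate the indicator of $O$ by smooth functions $\varphi$.
\end{proof}

\subsection{Computing regular weights}

Call a dataset of $n$ points \emph{typical} if its frame with all weights equal to $1$ exists, and in that frame
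\[ \dist(u_j,\cU)\le\xi,\qquad|\langle u_i,u_j\rangle|\le\zeta,\qquad\sum_j\langle a_j,E\rangle^2\le K\|E\|_F^2 \]
for all $i\ne j$ and $E\in\cS$.

\begin{lemma}\label{lem:typical}
For every $\Sigma\succ0$, a sample of $n$ points from $\cN(0,\Sigma)$ is typical with probability at least $1-C/d$.
\end{lemma}

\begin{proof}
Multiplying the data by an element of $\cT$ does not change the $u_j$, so we may take $\Sigma=I$. The $n\times d$ matrix with rows $\sqrt{d/n}\,u_j^\top$ is then uniform among matrices with orthonormal columns. So $u_j/\|u_j\|$ is uniform on the sphere, and $\frac dn\|u_j\|^2$ has the $\mathrm{Beta}(\frac d2,\frac{n-d}2)$ law. Thus $|\|u_j\|-1|\le C\ell/\sqrt d$ except with probability $e^{-\ell^2}$. The vectors $(u_i\pm u_j)/\sqrt2$ have the same law as $u_j$. Polarization and a union bound now give the first two conditions.

Let $b_j=(X_jX_j^\top-I)/d$. Since the $a_j$ sum to zero, $\sum_j\langle a_j,E\rangle^2\le\sum_j\langle b_j,L^{-\top}EL^{-1}\rangle^2$. Except with probability $e^{-cd}$, we have $\|L^{-1}\|_{op}\le2$ and $\|b_j\|_F\le3$ for all $j$. Also $\|\BE[b_j\otimes b_j]\|=2/d^2$. Apply the matrix Chernoff bound~\cite{Tro12} to the terms with $\|b_j\|_F\le3$. It gives $\|\sum_jb_j\otimes b_j\|\le C(n/d^2+\ln d)\le K/16$ with probability $1-C/d$.
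\end{proof}

Let $\Delta(X)$ be the Hamming distance from $X$ to the set of typical datasets, and let $k=\lceil4\ell/(\eta\eps)\rceil\le C\ell^5$. When $\Delta(X)\le k$, we define weights $\theta(X)$ as follows. We write $[t]$ for $t$ clipped to $[0,1]$.
\begin{enumerate}
\item Choose a nearest typical dataset by a fixed measurable rule. Compute the vectors $u_j$ of $X$ in the frame of that dataset.
\item Give point $j$ the initial weight $\theta_j=[2-\dist(u_j,\cU)/\xi]$. Give each pair $i\neq j$ the capacity $c_{ij}=[\,|\langle u_i,u_j\rangle|/\zeta-1]$.
\item Go through the pairs in a fixed order. For each, subtract $\min(\theta_i,\theta_j,c_{ij})$ from both $\theta_i$ and $\theta_j$.
\end{enumerate}
If $X$ is typical, then all its weights equal $1$.

\begin{lemma}\label{lem:filter}
Let $X,X'$ differ in at most one entry, with $\Delta(X),\Delta(X')\le k$. Regard $\theta(X)$ and $\theta(X')$ as weights on the $n-1$ shared entries and both versions of the remaining entry. Omit the points whose initial weight is zero in both computations. Then $\|\theta(X)-\theta(X')\|_1\le2+o(1)$, and all weights on the segment between them are regular.
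\end{lemma}

\begin{proof}
Let the \emph{core} consist of the shared entries that also agree with both of the chosen typical datasets. At most $2k+2$ points lie outside it. In both computations, core points have initial weight $1$ and pairs of core points have capacity $0$. So every subtraction involves a point outside the core. It follows that all weights on the segment are within $\ell_1$-distance $Ck$ of the indicator of the core. In particular $|m-n|\le\zeta n$.

\emph{Frames.} Deleting $O(k)$ points from a typical dataset changes its whitened second moment by at most $Ckd/n\le C\ell/\sqrt d$ in Frobenius norm. The Cholesky factor is Lipschitz in this norm near $I$. So if $L$ is either chosen frame and $L_c$ is the frame of the core, then $\|L^{-1}L_c-I\|_F\le C\ell/\sqrt d$. Every retained point is within $2\xi$ of $\cU$ in one chosen frame, so it has $\|u_j\|\le2$ in the frame $L_c$. The same estimate therefore holds for $L=L_\theta$, for every $\theta$ on the segment. Passing between any two of these frames moves each $u_j$ by at most $C\ell/\sqrt d\le\xi$. This gives $\dist(u_j,\cU)\le3\xi$ in the frame $L_\theta$.

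\emph{The quadratic bound.} Consider $\theta(X)$ in the frame chosen for $X$. The core contributes at most $K\|E\|_F^2$ to $\sum_j\theta_j\langle a_j,E\rangle^2$. Two points that both end with positive weight have $c_{ij}<1$, so $|\langle u_i,u_j\rangle|\le2\zeta$. By Gershgorin's theorem, the Gram matrix of the $a_j$ for such points outside the core has norm at most $C(1+k\zeta^2)\le K$. The same argument applies to $\theta(X')$.

A change of frame replaces $a_j$ by $Sa_jS^\top+(SS^\top-I)/d$, where $\|S-I\|_F=o(1)$. Since $n\le d^2$, this changes the bound by at most a constant factor. In a fixed frame the sum is linear in $\theta$. So the bound holds along the whole segment for a suitable $C_0$.

\emph{Distance.} Run both computations on the combined points, with the two versions of each pair adjacent in the order. Each run gives initial weight $0$ to the version of the entry that it lacks. The initial weights then differ in $\ell_1$ by at most $2+Ck\ell/(\xi\sqrt d)=2+o(1)$.

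One subtraction is a continuous piecewise linear map, with pieces
\[ (\theta_i,\theta_j)\ \mapsto\ (\theta_i-c_{ij},\theta_j-c_{ij}),\qquad(0,\theta_j-\theta_i),\qquad(\theta_i-\theta_j,0). \]
In the $\ell_1$ norm it is $1$-Lipschitz in the weights and $2$-Lipschitz in the capacity. It remains to add up the changes in the capacities.

If $|\langle u_i,u_j\rangle|\ge\zeta$, then $\langle a_j,u_iu_i^\top\rangle\ge\zeta^2/2$. By typicality, each point therefore has positive capacity with at most $CK/\zeta^4$ core points. So at most $C\ell^{15}$ pairs have positive capacity in either run. Each capacity changes by at most $C\ell/(\zeta\sqrt d)$, for a total of $C\ell^{18}/\sqrt d=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm adds Laplace noise of scale $1/(\eta\eps)$ to $\Delta(X)$. If the result exceeds $k/2$, or if $\Delta(X)>k$, it outputs $I$. Otherwise it draws $G$ and outputs
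\[ M(X)=\sqrt{1-\alpha^2}\;Y_{\theta(X)}Y_{\theta(X)}^\top . \]

\emph{Privacy.} Let $X,X'$ be neighbors, so that $|\Delta(X)-\Delta(X')|\le1$. If both distances are at most $k$, the test changes probabilities by a factor of at most $e^{\eta\eps}$. Lemma~\ref{lem:filter} and Proposition~\ref{prop:close} then give the $((1+3\eta)\eps,\delta)$ inequality. Otherwise both distances are at least $k$, and each run outputs $I$ except with probability $e^{-2\ell}\le\delta$.

\emph{Accuracy.} The following events hold together with probability $1-C/d$. The data are typical and pass the test, by Lemma~\ref{lem:typical}. The empirical covariance $L_\theta L_\theta^\top$ has spectral error at most $C\sqrt{d/n}=o(R)$, by~\cite{Ver18} and \eqref{eq:sizes}. We have $\|\rho H_\theta\tri\|_{op}\le C\zeta R=o(R)$, by Lemma~\ref{lem:H}. Finally $\|y\|_{op}\le1+d^{-1/4}$. The matrix $NN^\top$ has the same spectrum as $F^{-1}$, so its log-eigenvalues are at most $(1+o(1))R$ in absolute value. On these events,
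\[ e^{-(1+\eta)R}\,\Sigma\preccurlyeq Y_\theta Y_\theta^\top\preccurlyeq e^{(1+\eta)R}\,\Sigma . \]
Since $e^{(1+\eta)R}=\sqrt{(1+\alpha)/(1-\alpha)}$, this is \eqref{eq:success}.
\end{proof}

\appendix
\section{Omitted Proofs}\label{sec:app}

The first proof uses the Gaussian change of variables formula, as in~\cite{Ram74}.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Assume that $\|v\|_\star\le1$, and let $|t|\le1/2$. Then $G\mapsto G-tv(G)$ is a diffeomorphism, so
\[ \BE\Big[\exp\big(t\langle G,v\rangle-\tfrac{t^2}2\|v\|_F^2\big)\det(I-tDv)\Big]=1 . \]
For $j\ge2$ we have $|\Tr((Dv)^j)|\le\|Dv\|_{HS}^j\le1$. Expanding the logarithm gives $\ln\det(I-tDv)\ge-t\operatorname{div}v-t^2$. Therefore $\BE e^{t\nabla^*v}\le e^{3t^2/2}$. Take $t=\pm1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
(a) The kernel $q$ is positive semidefinite, because $q(x,x')=\frac12\int_{-1}^1\frac{dt}{(1-tx)(1-tx')}$. Substituting $x=\tanh u$ and $x'=\tanh(u-w)$ gives
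\[ \int_{-1}^1q(x,x')\,dx'=\int_\BR w\,\big(\coth w-\tanh(w-u)\big)\,dw . \]
The derivative of this in $u$ is $\int w\sech^2(w-u)\,dw=2u$. Its value at $u=0$ is $\int_{-1}^1\frac{\artanh x'}{x'}\,dx'=2\sum_{j\ge0}(2j+1)^{-2}=\frac{\pi^2}4$. So the integral equals $\artanh^2x+\frac{\pi^2}4$. Also $\int_{-1}^1\artanh^2x\,dx=\int u^2\sech^2u\,du=\frac{\pi^2}6$.

Let $\hat\nu$ be the empirical measure of the $y_a$, and let $\nu_0$ be uniform on $(-1,1)$. Write $q(\cdot,\cdot)$ also for the associated bilinear form on measures. The calculations above give $q(\hat\nu,\nu_0)=\frac12\int\artanh^2\,d\hat\nu+\frac{\pi^2}8$ and $q(\nu_0,\nu_0)=\frac{\pi^2}6$. By positive semidefiniteness,
\[ q(\hat\nu,\hat\nu)\ge2q(\hat\nu,\nu_0)-q(\nu_0,\nu_0)=\int\artanh^2\,d\hat\nu+\frac{\pi^2}{12}. \]

(b) Let $\mathsf H_0\nu(x)=\mathrm{p.v.}\int\frac{\nu(x')}{x-x'}\,dx'$. The identity $\int(\mathsf H_0\nu)^2\nu=\frac{\pi^2}3\int\nu^3$ is classical; see~\cite{Voi93}. The difference $\int[(\mathsf H_R\nu)^2-(\mathsf H_0\nu)^2]\,\nu$ is the principal value integral, against $\nu^{\otimes3}$, of
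\[ \frac{R^2}4\coth\frac{R(x_1-x_2)}2\coth\frac{R(x_1-x_3)}2-\frac1{(x_1-x_2)(x_1-x_3)} . \]
Write $\coth x$ as $1/x$ plus a bounded smooth function. Every remaining term then has at most one singular factor. So the integral is the limit, as $t\to0$, of the integrals over the region where all three pairwise distances exceed $t$; the additional excluded sets contribute $O(t\ln\frac1t)$. This region is symmetric, and by \eqref{eq:three} the cyclic average of the integrand is $R^2/12$.
\end{proof}

\end{document}
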